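# THE NUMBER OF PATTERN SETS STORED WITHOUT ERROR BY THE HEBBIAN RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the $m\times n$ sign matrices all of whose rows are fixed by their own Hebbian rule, far above the usual capacity. For self-coupling $k\in[0,m]$ and $n\le m\le n^2/(\log n)^{60}$, the logarithm of their fraction is $-\frac14n^2\log^+[mn/(n+k)^2]+O(n^2(\log n)^{2/3})$. It is $-\frac12m\log n+O(m)$ for $k=0$ and $m\ge n^2(\log n)^2$, and it is of order $-n^2$ when $m$ is proportional to $n$. Error-free storage therefore needs a positive redundancy per bit at linear loads, but a vanishing one when $m/n$ grows faster than $(\log n)^{2/3}$, even without self-coupling. The results concern fixed points, not their basins of attraction.

Keywords: capacity, counting methods, Hebbian rule, large deviations, redundancy.

## 1. Introduction

Let $X$ be an $m\times n$ matrix over $U=\{+1,-1\}$, with rows $X_r$ and columns $X^s$, and let $H=X^TX$. For $0\le k\le m$, the Hebbian rule with self-coupling $k$ is

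$$u\mapsto \operatorname{sgn}(uH_k),\qquad H_k=H+(k-m)I,\tag{1}$$

with $\operatorname{sgn}(0)=0$. The case $k=0$ is that of Hopfield¹⁾, and $k=m$ is the one studied by Piret²⁾. We call $X$ *stable* if (1) fixes all its rows, and we denote by $P_k$ the fraction of stable matrices. The quantity $-\log_2P_k$ is the number of bits that an encoder must give up if its output is always to be stored without error.

It is known²˒³⁾ that $P_k\to1$ for $m\le\beta n/\log n$ with $\beta<1/4$. For $k=0$ this order cannot be improved⁴⁾. Piret observed that for $k=m$ errors become rare again when $m/n\to\infty$, an effect of the diagonal that was later studied in Refs 5 and 6. Networks with very many fixed points have also been built from other weights⁷˒⁸⁾. We know of no asymptotic formula for $\log P_k$ above the capacity.

For $k=0$ and $m/n\to\infty$, each entry of $X$ is wrongly recalled with probability close to $1/2$. Treating the entries as independent would thus suggest that only $2^{o(mn)}$ matrices are stable. We show that this is far from true. For $n\le m\le n^2/(\log n)^{60}$ and every $k\in[0,m]$,

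$$\log P_k=-\frac{n^2}{4}\log^+\frac{mn}{(n+k)^2}+O\big(n^2(\log n)^{2/3}\big).\tag{2}$$

The ratio $(n+k)^2/mn$ is essentially the signal-to-noise ratio of one entry. For example, if $k=0$ and $m=n^\gamma$ with $1<\gamma<2$, then $P_0=n^{-(\gamma-1+o(1))n^2/4}$. For $m\ge n^2(\log n)^2$ another law holds:

$$\log P_0=-\tfrac12m\log n+O(m).\tag{3}$$

Formula (2) also bounds a fraction defined by a condition on $H$. The exact condition $H=mI$ has been counted⁹⁾ when $m$ exceeds a high power of $n$, whereas (2) concerns $m<n^2$.

Section 2 gives the upper bound in (2). It uses a small-ball estimate in the manner of Halász¹⁰⁾, applied column by column as in Ref. 11 and proved with the Brascamp–Lieb inequality as in Ref. 12. Sections 3 and 4 construct many stable matrices. They borrow the idea of steering a random walk at least entropy cost¹³⁾ and that of iterative absorption¹⁴⁾. The counts are obtained in Sec. 5, and Sec. 6 treats $m$ proportional to $n$.

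In the sequel, $n$ is large, $\ell=\log n$, and $C,c$ are positive constants that may change from line to line. Vectors are rows. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the operator, Frobenius and maximum norms. An event holds *w.h.p.* if, by adjusting constants, its failure probability can be made smaller than any prescribed power of $1/n$. A random vector $x$ is *subgaussian* if $Ee^{\langle w,x\rangle}\le e^{C|w|^2}$ for all $w$.

Standard concentration inequalities¹⁵˒¹⁶⁾ are used freely. In particular, for $x$ uniform in $U^d$ and any matrix $B$, the Hanson–Wright inequality states that

$$\Pr\big\{|xBx^T-\operatorname{tr}B|>C(\|B\|_F\sqrt u+\|B\|u)\big\}\le2e^{-u}.\tag{4}$$

For independent subgaussian $x_1,\dots,x_M\in\mathbb R^d$ with $d\ge\sqrt n$, Bernstein's inequality and a net give, w.h.p.,

$$\Big\|\sum_i(x_i^Tx_i-Ex_i^Tx_i)\Big\|\le C(\sqrt{Md}+d).\tag{5}$$

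## 2. Spectrum of $H$ for stable $X$

We first show that stability forces most eigenvalues of $H$ to be unusually close to $m$. Until theorem 3 we assume

$$m\le n^2,\qquad mn\ge\ell^{20}(n+k)^2.\tag{6}$$

In particular, $m\ge n\ell^{20}$ and $k\le\sqrt{mn}$.

The matrix $W=H/m-I$ has zero diagonal and eigenvalues in $[-1,n]$. It takes at most $(m+1)^{n(n-1)/2}\le e^{n^2\ell}$ values. Let $\mathcal A(W)$ be the set of $x\in U^n$ with $x_s(xW)_s>-k/m$ for all $s$. Then $X$ is stable exactly when all its rows lie in $\mathcal A(W)$.

Let $Q$ be obtained from $W$ by replacing each eigenvalue larger than 1 by 1, and put $R=W-Q$ and $t=2n^2\ell/m$. We call a value of $W$ *regular* if $\mathcal A(W)$ has density at least $e^{-t}$ in $U^n$ and $\|Q\|_F^2\le C_0t$, where $C_0$ is a large constant.

If a given $W$ violates the first condition, a fraction at most $e^{-mt}$ of all matrices have their rows in $\mathcal A(W)$. As for the second condition, any $X$ producing $W$ satisfies

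$$\sum_r(X_rQX_r^T-\operatorname{tr}Q)=m\operatorname{tr}(QW)\ge m\|Q\|_F^2 .$$

If $\|Q\|_F^2>C_0t$, then (4), applied to $m$ diagonal copies of $Q$, shows that this holds for a fraction at most $2e^{-mt}$. By the union bound, the stable matrices with irregular $W$ form a fraction at most $2e^{-n^2\ell}$ of all matrices.

**Lemma 1:** A regular $W$ has at most $Cn/\ell^3$ eigenvalues outside $[-\nu,\nu]$, where $\nu=\ell^{10}(n+k)/m$.

**Proof:** The matrix $R$ is positive semidefinite of rank at most $C_0t$, and $|xR|\le n^{3/2}$. The vectors $xR$ therefore have an $n^{-3}$-net of size $e^{Ct\ell}$. Hence there is a fixed $y$ such that the words $x\in\mathcal A(W)$ with $|xR-y|\le n^{-3}$ have density at least $20e^{-u}$, where $u=Ct\ell$. For these words, $h=xQ+y$ satisfies $x_sh_s\ge-\kappa$ for all $s$, with $\kappa=(k+1)/m$.

Put $\tau=\ell^2\sqrt{u/n}$ and $S=\{s:|y_s|\le\tau\}$. By (6), $\kappa<\tau/2$ and $u\le Cn\ell^{-18}$. Note also that $Q_{ss}=-R_{ss}\le0$. By (4) and Hoeffding's inequality, a set of density at least $e^{-u}$ of these words satisfies in addition

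$$|xQ|^2\le Cu,\qquad \sum_{s\in S}x_s(xQ)_s\le Cu,$$

$$\sum_{s\notin S}x_s\operatorname{sgn}y_s\le C\sqrt{nu},\qquad \sum_{s\in S}x_sy_s\le C\tau\sqrt{nu}=C\ell^2u.$$

By the first inequality, at most $Cn/\ell^4$ indices have $|(xQ)_s|\ge\tau/2$. Every other index outside $S$ has $x_s=\operatorname{sgn}y_s$. The third inequality then gives $n-|S|\le Cn/\ell^4$. The second and fourth give

$$\sum_{s\in S}|h_s|\le C\ell^2u+2n\kappa\le Cn\ell^4(n+k)/m.$$

Thus $|h_s|\le\nu/\ell^2$ outside a set $T$ of at most $Cn/\ell^4$ indices. There are at most $e^{Cn/\ell^3}$ such sets, so one fixed $T$ serves for a set of words of density at least $e^{-Cn/\ell^3}$.

Delete from $Q$ the columns in $T$, and suppose that $d$ singular values of the remaining matrix exceed $\nu$. Let the $n\times d$ matrix $O$ contain the corresponding left singular vectors. Any two words $x,x'$ of the last set satisfy $|(x-x')O|^2\le4n/\ell^4$. For independent uniform $x,x'$ this quadratic form has mean $2d$, and by (4) it is at most $d$ with probability at most $2e^{-cd}$. It follows that $d\le Cn/\ell^3$.

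So $Q$ has at most $d+|T|$ singular values above $\nu$. Since $\nu<1$, the same is true of $W$. □

We now count the matrices with such a spectrum. Put $\omega=\nu\sqrt{m/n}$. By (6), $\sqrt{n/m}\le\omega\le1$ and $\nu\le1/4$.

**Lemma 2:** The fraction of all $X$ for which $W$ has at most $\rho=\lceil Cn/\ell^3\rceil$ eigenvalues outside $[-\nu,\nu]$ is at most $e^{Cn^2}\omega^{n^2/2}$.

**Proof:** Rounding the exceptional eigenvalues and eigenvectors gives $\|W-L\|\le2\nu$ for some $L$ in a fixed family of $e^{C\rho n\ell}$ symmetric matrices of rank at most $\rho$. Fix $L$ and expose the columns of $X$ one by one.

Let $B$ consist of the first $s>\rho$ columns and let $L_s$ be the leading $s\times s$ block of $L$. We may assume $\|B^TB/m-I-L_s\|\le2\nu$. Let the columns of $O$ be $d=s-\rho$ orthonormal vectors in the kernel of $L_s$, so that $O^TB^TBO\succeq(m/2)I$. The rows $b_r$ of $BO(O^TB^TBO)^{-1/2}$ satisfy

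$$\sum_rb_r^Tb_r=I_d,\qquad |b_r|\le\sqrt{2n/m}\le\sqrt2\,\omega .$$

The entries $x_r$ of the next column must satisfy $|\sum x_rb_r-z|\le3\omega\sqrt n$, for some $z$ determined by $B$ and $L$. With $g$ standard Gaussian in $\mathbb R^d$, the probability of this event is at most

$$e^{9n/2}\,E\exp\Big(-\frac{|\sum x_rb_r-z|^2}{2\omega^2}\Big)\le e^{9n/2}\,E\prod_r\big|\cos(\langle b_r,g\rangle/\omega)\big|.$$

The geometric Brascamp–Lieb inequality¹⁷⁾ states that $E\prod f_r(\langle v_r,g\rangle)^{c_r}\le\prod(Ef_r(g_1))^{c_r}$ for nonnegative $f_r$, whenever unit vectors $v_r$ and weights $c_r>0$ satisfy $\sum c_rv_r^Tv_r=I_d$. We apply it to the nonzero $b_r$, with $c_r=|b_r|^2$ and

$$f_r(\xi)=|\cos(|b_r|\xi/\omega)|^{1/c_r}\le\sum_{j\in\mathbb Z}\exp\Big(-\frac{(\xi-j\pi\omega/|b_r|)^2}{2\omega^2}\Big).$$

Since $\omega\le1$ and $\omega/|b_r|\ge2^{-1/2}$, we have $Ef_r(g_1)\le C\omega$. As $\sum c_r=d$, the next column is admissible with probability at most $e^{Cn}\omega^{s-\rho}$. Multiplying over $s$, summing over $L$ and using $\omega\ge n^{-1/2}$ proves the lemma. □

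The irregular matrices contribute less than the bound of lemma 2. When the second condition in (6) fails, the next statement follows from $P_k\le1$. We thus have

**Theorem 3:** For $n\le m\le n^2$ and $0\le k\le m$,

$$\log P_k\le-\frac{n^2}4\log^+\frac{mn}{(n+k)^2}+O(n^2\log\ell).$$

## 3. Balanced words with prescribed correlations

In this section and the next, $n$ is even and $m\le n^5$. We divide the $n$ positions into $q$ *blocks*, where $q$ is a power of 2. The blocks have even sizes differing by at most 2. We assume that $b=n/q$ is at least $\ell^6$, and we put $\sigma=\ell/\sqrt b$.

Let $V$ be the space of vectors with zero sum on each block, and let $\Pi$ be the orthogonal projection on $V$. The words of $U^n\cap V$ are called *balanced*. They form a fraction at least $(2n)^{-q/2}$ of $U^n$.

Let $\mu$ be the uniform law on balanced words and let $\Omega=E_\mu x^Tx$. On a block of size $b'$, the matrix $\Omega$ equals $b'\Pi/(b'-1)$. The *deviation* of a list of balanced words is $D=\sum(x^Tx-\Omega)$. It belongs to the space $\mathcal E$ of symmetric matrices with zero diagonal and rows in $V$. If the $m$ rows of $X$ are balanced and have deviation $D$, each row $x$ satisfies

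$$x_s(xH_k)_s\ge k+\frac m{2b}+x_s(xD)_s.\tag{7}$$

Balance thus provides a margin, and our task is to make $D$ smaller than this margin.

The *cost* of a law on balanced words is its relative entropy with respect to $\mu$. A word chosen deterministically costs at most $n$. Suppose that a procedure draws $m$ balanced rows in succession, that the conditional costs have expected sum at most $K\le mn$, and that the result has some property w.h.p. By the chain rule and the data-processing inequality, a fraction at least $e^{-K-2}$ of the matrices with balanced rows then have this property.

We need the dependent rounding of Srinivasan¹⁸⁾, whose short proof we recall.

**Lemma 4:** Let $v\in\mathbb R^n$ have integer sum on each block. There is a random integer vector $\hat v$ with the same block sums, with $\|\hat v-v\|_\infty<1$ and $E\hat v=v$, such that $\hat v-v$ is subgaussian and distinct entries have nonpositive covariance. The construction commutes with permutations within blocks.

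**Proof:** We may assume $v\in[0,1]^n$. While a block has nonintegral entries, choose two of them at random and add $(\epsilon,-\epsilon)$ to them. Here $\epsilon$ is the centred two-valued variable that keeps both entries in $[0,1]$ and makes one of them integral.

Along such a move, $v_sv_{s'}$ is concave. So is $\prod_s[1+(e^{w_s}-1)v_s]$ when all the $w_s$ have the same sign. The expectations of these functions therefore do not increase. This gives the covariances and, by Hoeffding's lemma, the subgaussian bound for such $w$. A general $w$ is treated by separating its two signs and using the Cauchy–Schwarz inequality. □

Taking $v_s=(u_s+1)/2$, we can round any $u\in V$ with $\|u\|_\infty\le1$ to a balanced word with mean $u$. For $u=0$ the result has law $\mu$, which is therefore subgaussian.

We use this to balance an arbitrary $y\in U^n$. Put $u=(1-\sigma)y\Pi$ if $\|y-y\Pi\|_\infty\le\sigma$, and $u=0$ otherwise. Then round $u$ to a word $x$. By symmetry, a uniform $y$ gives $x$ the law $\mu$. Hence the cost of $x$ is at most the relative entropy of $y$ with respect to the uniform law on $U^n$.

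Suppose that $y$ is subgaussian and has the same law as $-y$. Then $x$ is subgaussian, because $E\cosh\langle w,u\rangle\le E\cosh\langle w\Pi,y\rangle$. The case $u=0$ has probability at most $2ne^{-c\ell^2}$. In the other case, the conditional covariance of $x$ has diagonal entries at most $4\sigma$, nonpositive other entries and zero row sums. Its norm is thus at most $8\sigma$. Since $\|\Omega-\Pi\|\le\sigma$, we obtain, for every $\Sigma\in\mathcal E$ with $\|\Sigma\|\le1$,

$$\|Ex^Tx-\Omega-\Sigma\|\le C\sigma+\|Ey^Ty-I-\Sigma\|.\tag{8}$$

**Lemma 5:** Let $\Sigma\in\mathcal E$.

(a) If $\|\Sigma\|\le1/10$, there is a subgaussian law on balanced words with $Ex^Tx=\Omega+\Sigma$ and cost at most $Cn\|\Sigma\|(\|\Sigma\|+\sigma)$.

(b) If $\|\Sigma\|\le\ell^{-4}$, there is a subgaussian law on balanced words with $\|Ex^Tx-\Omega-\Sigma\|\le C(\sigma+\ell^{-2}\|\Sigma\|)$ and cost at most $(\frac14+C\ell^{-2})\|\Sigma\|_F^2+n^{-5}$.

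**Proof:** (a) For $\|\Sigma\|\le1/5$, put $\Sigma'_{ij}=\sin(\pi\Sigma_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so $\|\Sigma'\|\le\sinh(\pi\|\Sigma\|/2)\le1/2$. Let $y=\operatorname{sgn}g$, with $g$ centred Gaussian of covariance $I+\Sigma'$. The arcsine formula gives $Ey^Ty=I+\Sigma$. The relative entropy of $y$ is at most that of $g$, hence at most $Cn\|\Sigma\|^2$.

To see that $y$ is subgaussian, write $g=g'+g''$ with $g'$ and $g''$ independent and $g'$ of covariance $I/2$. Given $g''$, the $y_s$ are independent, and their means are odd Lipschitz functions of the $g''_s$. Hoeffding's lemma and Gaussian concentration then apply.

Now let $C_1\sigma\le\rho\le1/10$, with $C_1$ large. Let $\mathcal K$ be the set of matrices $Ex^Tx-\Omega$ produced by subgaussian laws of cost at most $Cn\rho^2$, all constants being fixed. This set is compact and convex. By (8), every point of the ball of radius $2\rho$ in $\mathcal E$ is within $\rho$ of $\mathcal K$. Comparing support functions shows that $\mathcal K$ contains the ball of radius $\rho$.

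This proves (a) for $\|\Sigma\|\ge C_1\sigma$. For smaller $\Sigma$, take the law for $C_1\sigma\Sigma/\|\Sigma\|$ with weight $\|\Sigma\|/(C_1\sigma)$ and mix it with $\mu$.

(b) Let $A$ be the strictly upper triangular part of $\Sigma$. A dyadic decomposition writes $A$ as a sum of $\lceil\log_2n\rceil$ matrices of norm at most $\|\Sigma\|$. Thus $\|A\|\le C\ell\|\Sigma\|\le C\ell^{-3}$.

Draw $y_1,\dots,y_n$ in order. Give $y_s$ the conditional mean $a_s=(yA)_s$ if this number is at most $1/\ell$ in absolute value, and $a_s=0$ otherwise. The entries of $\xi=y-a$ are bounded martingale differences. Put $\tilde y=\xi(I-A)^{-1}$.

By induction on $s$, we have $y=\tilde y$ and $a=\tilde yA$ whenever $\|\tilde yA\|_\infty\le1/\ell$. By Azuma's inequality, this event fails with probability at most $2ne^{-c\ell^4}$. Up to terms $O(n^{-6})$, we therefore have

$$Ey^Ty=(I-A^T)^{-1}\big(I+O(\|A\|^2)\big)(I-A)^{-1}=I+\Sigma+O(\ell^{-2}\|\Sigma\|).$$

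Up to such terms again, the relative entropy of $y$ is at most

$$\tfrac12(1+\ell^{-2})\sum_sEa_s^2\le\tfrac12(1+\ell^{-2})\|(I-A)^{-1}A\|_F^2\le(\tfrac14+C\ell^{-2})\|\Sigma\|_F^2.$$

Conditioning on the event above changes both estimates by $O(n^{-6})$. The event is invariant under $y\mapsto-y$, and on it $y$ equals the subgaussian vector $\tilde y$. The conditioned $y$ is therefore symmetric and subgaussian, and (8) concludes the proof. □

## 4. Reduction of the deviation by means of additional rows

Whenever an event stated to hold w.h.p. fails, we complete the matrix with rows drawn from $\mu$, at no cost.

Suppose the current deviation satisfies $\|D\|\le M/10$. A *pass* of length $M$ appends $M$ independent words drawn from lemma 5(a) with $\Sigma=-D/M$. Its cost is at most $Cn\|D\|(\|D\|/M+\sigma)$. The old deviation cancels exactly, and the new one is $D'=\sum(x^Tx-Ex^Tx)$, summed over the new words.

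By (5) and Hoeffding's inequality, w.h.p.,

$$\|D'\|\le C(\sqrt{Mn}+n),\qquad\|wD'\|_\infty\le C|w|\sqrt{M\ell},\tag{9}$$

for each of polynomially many vectors $w$ fixed before the pass. Moreover, every row $x$ present after the pass satisfies, w.h.p.,

$$x_s(xD')_s\ge-C\sqrt{Mn\ell}\quad\text{for all }s.\tag{10}$$

For an old row this follows from (9). For a new row, (9) applies to the other new rows, and its own contribution is at least $n-3\sqrt n>0$.

Let $C_2$ be a large constant, and suppose that $C_2n\le M'\le M$ and $\|D\|\le M/30$. A *descent* from $M$ to $M'$ appends exactly $M$ rows, as follows. While the number $t$ of rows still to be appended is at least $2M'$, make a pass of length $\lfloor t/2\rfloor$. Then make a pass of length $t$, which lies in $[M',2M')$.

After each intermediate pass, (9) gives $\|D\|\le C\sqrt{tn}\le t/30$, so the next pass is allowed. If initially $\|D\|\le C\sqrt{Mn}$, the descent costs

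$$O\big(n^2\log(2M/M')+\sigma n\sqrt{Mn}\big).\tag{11}$$

The constant $1/4$ in (2) comes from steering the rows one at a time.

**Lemma 6:** Suppose $b\ge\ell^6m/n$, $n\sqrt\ell\le M\le m$, $C_2n\le M'\le M$ and $\|D\|\le C\sqrt{Mn}$. One can append exactly $M$ rows, ending w.h.p. with a pass of length in $[M',2M')$, at expected cost at most

$$\tfrac14n^2\log(M/M')+O(n^2\log\ell).$$

**Proof:** Let $M''=\min(M,\max(M',\lceil n\ell^9\rceil))$. For $t=M,M-1,\dots,M''+1$, let $D_t$ be the current deviation, and draw one word from lemma 5(b) with $\Sigma_t=-D_t/t$. Write

$$x^Tx-\Omega=\Sigma_t+N_t+B_t,$$

where $N_t$ is conditionally centred and $\|B_t\|\le C(\sigma+\ell^{-2}\|\Sigma_t\|)$. Then $D_{t-1}=(1-1/t)D_t+N_t+B_t$, so that

$$\Sigma_t=\Sigma_M-\sum_{j=t+1}^M\frac{N_j+B_j}{j-1}.\tag{12}$$

We stop if $\|\Sigma_t\|>C_3\sqrt{n/t}$, with $C_3$ large, and set all later terms to zero. Before that time, lemma 5(b) applies.

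Since $\sigma\le\ell^{-2}\sqrt{n/m}$, the terms $B_j$ contribute at most $C\ell^{-1}\sqrt{n/t}$ to the norm of (12). For a unit vector $v$, the variables $vN_jv^T$ are subexponential martingale differences. Bernstein's inequality and a net of size $9^n$ show that, w.h.p., the terms $N_j$ contribute at most $C\sqrt{n/t}$ for every $t$. Hence, w.h.p., we do not stop.

The $N_j$ are orthogonal and satisfy $E\|N_j\|_F^2\le n^2$. So (12) also gives

$$\big(E\|\Sigma_t\|_F^2\big)^{1/2}\le(1+C/\ell)\frac n{\sqrt{t-1}}+\frac{Cn}{\sqrt M}.$$

Summing the costs in lemma 5(b), we get $\frac14n^2\log(M/M'')+O(n^2)$. We end with a descent from $M''$ to $M'$, which costs $O(n^2\log\ell)$ by (11). □

Lemma 6 brings $\|D\|$ down to order $n$. By (7), this would require $m/b$ to be at least of order $n$, and balancing the rows would then be too costly for (2). We remove this obstacle with a small number of specially chosen rows.

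A *partial word* with support $S$, a union of blocks, is a vector of $V$ with entries in $U$ on $S$ and zero elsewhere. Its deviation is $x^Tx-\Omega|_S$, where $\Omega|_S$ retains only the blocks in $S$. Passes and descents can be made with partial words on any $S$ of size at least $\sqrt n$, the dimension being then $|S|$.

Let $J$ satisfy $\ell^{15}\le2^J<2\ell^{15}$, and put $\Lambda=\ell^{3/5}$.

**Lemma 7:** Suppose $q\ge2^{3J}$. There is a list of $O(\Lambda Jn)$ supports with the following property. For every $E\in\mathcal E$ with $\|E\|\le\Lambda n$, there are partial words with these supports whose deviations, added to $E$, give a matrix of norm at most $C\Lambda n2^{-J}$.

**Proof:** Halving the set of blocks repeatedly gives $2^j$ *cells* of level $j$, each of size about $n2^{-j}$. Let $I$ be a cell of level $j<J$, with halves $I'$ and $I''$, and put $d=n2^{-j}$.

*Claim.* Let $E\in\mathcal E$ be supported on $I\times I$, with $\|E\|\le\Lambda d$. Using $O(\Lambda d)$ partial words inside $I$, with supports not depending on $E$, one can change $E$ so that its two diagonal blocks have norm at most $\Lambda d/2$ and its $I'\times I''$ block has norm at most $Cd2^{-J}$.

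The lemma follows by applying the claim to all cells of levels $0,\dots,J-1$. Indeed, the remainders left at level $j$ lie in different cells, so together they have norm at most $Cn2^{-j-J}$. The last diagonal blocks have norm at most $\Lambda n2^{-J}$.

To prove the claim, let $\Pi'$ be the projection on the vectors of $V$ supported on $I'$. For $0\le i\le2J$, put $d_i=d2^{-i}$. On each cell of level $j+1+i$ inside $I'$, take $\lceil Cd_i\rceil$ independent uniform partial words. By (5), they can be chosen so that the matrix $F_i$ having all these words as rows satisfies

$$cd_i\Pi'\preceq F_i^TF_i\preceq Cd_i\Pi'.$$

The matrix $F_i$ has $O(d)$ rows. Put $G_i=F_i(F_i^TF_i)^+$, where $+$ denotes the pseudo-inverse. Then $F_i^TG_i=\Pi'$ and $\|G_i\|\le Cd_i^{-1/2}$.

Begin with a descent on $I$ from $\lceil30\Lambda d\rceil$ to $\lceil C_2|I|\rceil$. The resulting matrix has norm $O(d)$. Let $Z_0$ be its $I'\times I''$ block. By (9), applied to the rows of $G_0$, the matrix $T_i=-G_iZ_i$ satisfies, for $i=0$,

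$$\|T_i\|\le C\sqrt d,\qquad\|T_i\|_\infty\le C\sqrt\ell.\tag{13}$$

Suppose that (13) holds for some $i$. The rows of $T_i$ lie in $V$. Using lemma 4, round them independently to rows of even integers, obtaining $\hat T_i=T_i+R_i$. Put

$$Z_{i+1}=Z_i+F_i^T\hat T_i=F_i^TR_i.$$

The rows of $R_i$ are independent, centred and subgaussian, with entries bounded by 2. Hence $\|R_i\|\le C\sqrt d$ w.h.p. For $i<2J$ we have $\|G_{i+1}F_i^T\|\le C$, so Hoeffding's inequality gives (13) for $i+1$. The constants do not depend on $i$. At the end, $\|Z_{2J+1}\|\le C\sqrt{d_{2J}d}=Cd2^{-J}$.

It remains to produce the change $F_i^T\hat T_i$ with partial words. Choose an even integer $K\ge\|\hat T_i\|_\infty$ of order $\sqrt\ell$, independent of $E$. For $\kappa=1,\dots,K$, obtain $Y_\kappa$ by rounding independently each row of

$$\bar Y_\kappa=\frac{\hat T_i-Y_1-\dots-Y_{\kappa-1}}{K-\kappa+1}$$

to a partial word with support $I''$. By induction, the entries of the numerator have the parity of $K-\kappa+1$ and do not exceed it in absolute value. The rounding is therefore possible, and $Y_1+\dots+Y_K=\hat T_i$.

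W.h.p., $\|Y_\kappa-\bar Y_\kappa\|\le C\sqrt d$. Since

$$\bar Y_{\kappa+1}=\bar Y_\kappa-(Y_\kappa-\bar Y_\kappa)/(K-\kappa),$$

we get $\|Y_\kappa\|\le C\sqrt d\log K$.

Now use as partial words the rows of the matrices $(F_i\ \ Y_\kappa)$, whose supports do not depend on $E$. They add $F_i^T\hat T_i$ to the $I'\times I''$ block. Over all $i$ and $\kappa$ there are $O(JKd)$ of them, and they change the diagonal blocks by $O(JKd\log^2K)$ in norm. Both quantities are $o(\Lambda d)$, which proves the claim. □

## 5. Bounds on the number of stable matrices

We give two constructions for even $n$, and then pass to odd $n$.

*First construction.* Let $n\ell^{2/3}\le m\le n^2/\ell^{55}$. Choose $q$ so that $\ell^6m/n\le b<2\ell^6m/n$. Then $q\ge2^{3J}$ and $m/2b\ge n\ell^{-6}/4$. The matrices with balanced rows form a fraction at least $e^{-n^2}$ of all matrices.

If $k\ge n\ell^2$, apply lemma 6 with $D=0$, $M=m$ and $M'=\min(m,\lfloor k^2/n\ell^2\rfloor)$. By (7) and (10), w.h.p. $x_s(xH_k)_s\ge k/2$ for all rows $x$ and all $s$. The cost is at most

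$$\frac{n^2}4\log^+\frac{mn}{(n+k)^2}+O(n^2\log\ell).$$

If $k<n\ell^2$, it suffices to treat $k=0$. Indeed, stability for $k=0$ implies stability for $k$, and the main term of (2) changes by only $O(n^2\log\ell)$.

Let $S_1,\dots,S_N$ be the supports of lemma 7. For each $i$, fix a partial word $a_i$ supported on the complement of $S_i$. By (5), these can be chosen with total deviation of norm at most $C\sqrt{mn}$. If $x_i$ is a partial word with support $S_i$, the two words $a_i\pm x_i$ are balanced. Their total deviation is twice that of $a_i$ plus twice that of $x_i$.

Put $M_1=\lceil n\ell^{-14}\rceil$ and note that $2N+M_1\le n\ell^{2/3}/2$. We proceed in three steps.

1. Start with $D$ equal to twice the total deviation of the $a_i$. Apply lemma 6 with $M=m-2N-M_1$ and $M'=\lceil C_2n\rceil$. W.h.p. this gives $\|D\|\le Cn$.
2. Apply lemma 7 to $D/2$, and append the $2N$ rows $a_i\pm x_i$. The rows now present have deviation of norm at most $C\Lambda n2^{-J}\le M_1/10$.
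3. Make a pass of length $M_1$.

By (7) and (10), w.h.p. every row satisfies

$$x_s(xH_0)_s\ge n\ell^{-6}/4-Cn\ell^{-13/2}\ge n\ell^{-6}/8.$$

The last two steps cost at most $n$ per row. The total cost is thus at most $\frac14n^2\log(m/n)+O(n^2\ell^{2/3})$.

*Second construction.* Let $k=0$ and $m\ge n\ell^9$. Let $q$ be the least power of 2, possibly 1, that is at least $n^2\ell^2/m$. Then

$$m/2b\ge\tfrac12\max(n\ell^2,m/n)\ge\tfrac12\ell\sqrt m .$$

If $m\le n^5$, make a descent from $m$ to $\lceil C_2n\rceil$, starting from $D=0$. By (10), the last term of (7) is at least $-Cn\sqrt\ell$. By (11), the cost is $O(n^2\ell+\ell n\sqrt{mq})$.

If $m>n^5$, draw all rows from $\mu$. By Hoeffding's inequality, $\|D\|_\infty\le C\sqrt{m\ell}$ with probability at least $1/2$. The last term of (7) is then at least $-Cn\sqrt{m\ell}$.

In both cases $x_s(xH_0)_s\ge\ell\sqrt m/4$ for all rows.

*Odd $n$.* Let $p=3$ if $m\ge n\ell^2$, and let $p$ be an odd integer closest to $\ell$ otherwise. Apply either construction to $n-p$ columns. The matrices obtained satisfy $\|H\|\le3m$, so that $|XX_r^T|^2\le3mn$. By Hoeffding's inequality there is a column $z\in U^m$ such that, for all $r$ and $s$,

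$$|z^TX^s|\le C\sqrt{m\ell},\qquad|z^TXX_r^T|\le C\sqrt{mn\log m}.$$

Append $p$ copies of $z$. At an old position, $x_s(xH_k)_s$ changes by at most $Cp\sqrt{m\ell}$. This is less than the margins found above, provided that $m\le n^2/\ell^{60}$ in the first construction. At a new position, $x_s(xH_k)_s$ is at least $(p-1)m-C\sqrt{mn\log m}>0$. The enlarged matrix is thus stable, and the fraction is reduced by a factor at most $2^{pm}$.

For $m<n\ell^{2/3}$, the bound $P_k\ge2^{-mn}$ suffices; it holds because the all-one matrix is stable. Combining the first construction with theorem 3, we obtain

**Theorem 8:** Uniformly for $n\le m\le n^2/(\log n)^{60}$ and $0\le k\le m$,

$$\log P_k=-\frac{n^2}4\log^+\frac{mn}{(n+k)^2}+O\big(n^2(\log n)^{2/3}\big).$$

In this range $P_k$ is much larger than the fraction $2e^{-n^2\ell}$ discarded in Sec. 2. Lemma 1 therefore describes almost all stable matrices.

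**Corollary 9:** In the range of theorem 8, assume $mn\ge\ell^{20}(n+k)^2$. For all but a vanishing fraction of the stable matrices, all but $O(n/\ell^3)$ eigenvalues of $H$ lie within $\ell^{10}(n+k)$ of $m$.

For comparison, the eigenvalues of an unrestricted $H$ are spread over an interval of length of order $\sqrt{mn}$.

For larger $m$ we use a theorem of Spink¹⁹⁾: a real quadratic function on $U^n$ has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima. The words fixed by (1) for $k=0$ are the strict local maxima of $xH_0x^T$. Summing over the possible values of $H$ gives

$$P_0\le(m+1)^{n^2/2}\Big[2^{-n}\binom n{\lfloor n/2\rfloor}\Big]^m.$$

The second construction has $q=1$ for $m\ge n^2\ell^2$, and $mq\le2n^2\ell^2$ otherwise. This leads to

**Theorem 10:** For $m\ge n^2(\log n)^2$, one has $\log P_0=-\frac12m\log n+O(m)$. If moreover $n$ is even, then

$$\log P_0=m\log\Big[2^{-n}\binom n{n/2}\Big]+O(n\sqrt m\log n).$$

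For $n(\log n)^9\le m\le n^2(\log n)^2$, one has $\log P_0\ge-Cn^2(\log n)^3$.

## 6. The case of $m$ proportional to $n$

When $m$ is proportional to $n$, the error term of theorem 8 hides the result. We determine its order of magnitude by a separate argument.

**Theorem 11:** For every $a\ge1$ there is $c>0$ such that, for large $n$, $n/a\le m\le an$ and $0\le k\le m$,

$$2^{-mn}\le P_k\le e^{-cn^2}.$$

**Proof:** Only the upper bound needs a proof. Constants may depend on $a$.

Suppose that $P_k\ge e^{-o(n^2)}$ along some sequence. By concentration of Hamming distance, a uniform $X$ is then, with probability tending to 1, within $o(n^2)$ entries of a stable matrix $X+\Delta$.

Splitting the singular values of $\Delta$ writes it as a matrix of norm $o(\sqrt n)$ plus a matrix of rank $o(n)$. Since $\|X\|=O(\sqrt n)$, the matrix $(X+\Delta)(X+\Delta)^T(X+\Delta)/n$ differs from $XX^TX/n$ by a matrix $L$ of rank $o(n)$ plus a matrix of Frobenius norm $o(n)$. Stability then gives, for all but $o(n^2)$ positions $e$,

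$$X_e(XX^TX/n+L)_e\ge-1.$$

Fix a small $\delta>0$; the constants below do not depend on it. Write

$$X=\begin{pmatrix}A&Y\\B&Z\end{pmatrix},$$

where $Z$ is square of order $\lfloor\delta n\rfloor$ and has $N$ entries. The lower right block of $XX^TX$ is

$$BA^TY+BB^TZ+ZY^TY+ZZ^TZ.$$

By (5), the last three terms add up to $\gamma nZ$, with $0\le\gamma\le a+1$, plus a matrix of squared Frobenius norm at most $C\delta n^2N$. Put $\Xi=BA^TY/n$. For all but $C\delta N$ positions of $Z$ we thus have

$$Z_e(\Xi+L)_e\ge-(a+3).$$

Let $K=a+5$ and $K'=\lceil\delta^{-1/2}\rceil$. On this block, round $L$ down to integers and truncate it to $[-K',K']$, obtaining a matrix $y$. Warren's bound²⁰⁾ states that $p\ge v$ quadratic polynomials in $v$ variables take at most $(Cp/v)^v$ sign patterns. Since $L$ is described by $o(n^2)$ variables, $y$ belongs to a fixed family of $e^{o(n^2)}$ matrices.

We have $E\|\Xi\|_F^2\le aN$. So, with probability at least $1/2$, all but $C\delta N$ entries of $\Xi$ are at most $K'/2$ in absolute value. Call $e$ *wrong* if $Z_e(\Xi+y)_e\le-K$. We have shown that, with probability at least $1/2-o(1)$, some $y$ in the family has at most $C\delta N$ wrong positions.

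On the other hand, with probability tending to 1, the matrix $M=A^TY/n$ satisfies $\|M\|\le C$ and $\|M\|_\infty\le n^{-1/3}$, and all its columns have norm at least $c$. Fix such an $M$ and fix $y$. As $\Xi=BM$, the central limit theorem gives

$$\Pr\{|\Xi_e+y_e|\ge K+1\}\ge c_1>0$$

for every $e$, with $c_1$ depending only on $a$. The function

$$\sum_e\big[(|\Xi_e+y_e|-K)_+-(|\Xi_e+y_e|-K-1)_+\big]$$

has mean at least $c_1N$. It is a difference of two convex $C\sqrt N$-Lipschitz functions of $B$. By Talagrand's concentration inequality¹⁶⁾, except with probability $Ce^{-cN}$, at least $c_1N/2$ positions satisfy $|\Xi_e+y_e|\ge K$.

Since $Z$ is independent of $\Xi$, at least $c_1N/8$ of these positions are wrong, again except with probability $Ce^{-cN}$. The union bound over $y$ gives a contradiction when $\delta$ is small. □

The results can be summarized in terms of the redundancy per bit, $-(\log_2P_k)/mn$.

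**Corollary 12:** Let $n\to\infty$ and $0\le k\le m$. The redundancy per bit is bounded away from zero if $m/n$ stays between two positive constants. It tends to zero if either $m/n$ or $n/m$ grows faster than $(\log n)^{2/3}$.

**Proof:** The first statement is theorem 11. For large $m/n$, the second follows from theorems 8 and 10 and from $P_k\ge P_0$.

For $m\le n/(5\ell)$ we have $P_k\to1$, by Refs 2 and 3. For $n/(5\ell)<m\le n$, note that stability means $X_{rs}(XX^TX)_{rs}>m-k$ for all $r,s$. This is also the condition for $X^T$ to be stable with self-coupling $n+k-m$. Theorem 8, applied to $X^T$, gives $\log P_k=O(m^2\ell^{2/3})$. □

## 7. Conclusion

Far above its capacity, the Hebbian rule still stores $2^{(1-o(1))mn}$ pattern sets without error, even when its diagonal is removed. For $k=0$ and $m=n^\gamma$ with $1<\gamma<2$, the redundancy is spent, to leading order, on compressing the spectrum of $H$. For $\gamma>2$ it is spent on making every pattern satisfy one linear constraint.

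We have not determined the constant in theorem 11. Nor have we found the leading term of $\log P_0$ for $n^2/(\log n)^{60}<m<n^2(\log n)^2$, or at loads below those for which the main term of (2) dominates its error term. Finally, the matrices constructed here are only shown to be stable. Counting those that also correct errors remains open.
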